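# A sharp Gaussian limit on improving distribution-dependent bounds in robust linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kang, Brisimi and Paschalidis bound the probability $p$ that a robust solution violates a constraint by a Chernoff bound $B$, and ask how that bound can be improved. We determine the limit of any improvement when the coefficients are independent with uniform or triangle distributions. If $B\le e^{-2.7}\approx0.067$, then $p\ge\bar\Phi\big(\sqrt{2\log(1/B)}\big)$, where $\bar\Phi$ is the standard normal tail. This holds for any number of coefficients and any weights, and no larger function of $B$ is valid. In particular, a bound value of $0.05$ can never be improved by a factor of $7$. For tolerances of at most $1\%$, we obtain the exact worst-case ratio between the safety margin certified by $B$ and the margin actually needed, and the corresponding limit on safety-stock savings for orders fixed in advance. A general criterion extends the inequality, for sufficiently small $B$, to other symmetric distributions, including the reverse-triangle.

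**Keywords** Robust optimization, Chance constraints, Reverse Chernoff bound, Inventory control.

## 1 Introduction

Robust linear optimization gives up objective value in exchange for a guarantee of feasibility. How much is given up depends on the probability bound behind the guarantee. It is therefore useful to know when a bound has little left to gain.

Bertsimas and Sim [BS04] gave distribution-free bounds for budgeted uncertainty. Kang, Brisimi and Paschalidis [KBP15] strengthened them by using the distributions of the coefficients and the solution itself. Their strongest bound, which we denote by $B$, is numbered (14) in their paper, and (48) in its inventory form. Requiring $B\le\epsilon$ is the Bernstein approximation of Nemirovski and Shapiro [NS06]. Further upper bounds appear in [BHP21, HTW23].

In the inventory experiments of [KBP15], $B$ is tuned to be at most $0.05$, while the simulated stockout frequencies are near $0.007$. The authors ask how their bound could be improved. We show that this observation reflects an exact inequality: for uniform and triangle coefficients, $B=0.05$ forces $p\ge0.00718$, and the true infimum is the normal tail $\bar\Phi(\sqrt{2\log20})$.

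Earlier lower bounds are of three kinds.

- Bahadur and Rao [BR60], Talagrand [Tal95], and Fan, Grama and Liu [FGL15] identify the factor missing from Chernoff-type bounds. Their results are asymptotic, or carry error terms or unspecified constants.
- For log-concave laws, Brazitikos and Chasapis [BC24] give a dimension-free lower bound of order $B/\log(1/B)$. Pafis [Paf26] obtains order $B/\sqrt n$ for convex bodies in $\mathbb R^n$, by tilting and a density estimate.
- Exact comparisons with $\bar\Phi(\sqrt{2\log(1/B)})$ are known for families with explicit distributions: beta and gamma [AD84], binomial [ZS13], and negative binomial [Har16]. These are the results closest in form to ours.

To our knowledge, this exact comparison was not known for sums of uniforms with arbitrary weights. It gives the order $B/\sqrt{\log(1/B)}$ with the best constant and no error term. We establish three results: (*i*) the sharp inequality for uniform and triangle coefficients when $B\le e^{-2.7}$; (*ii*) a criterion for other distributions, with a threshold that is not explicit; and (*iii*) the sharp limit on margin and cost savings for uniform and triangle data at tolerances $\epsilon\le0.01$.

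The proof of (*i*) combines two arguments. One differentiates the gap between the two tails, as in [ZS13], and uses log-concavity of the tilted law, as in [Paf26]. The other is a Fourier estimate that covers the cases where log-concavity is too weak, including the near-Gaussian case where the inequality is tight.

Section 2 proves the bounds. Section 3 applies them to inventory control, and Section 4 concludes. Calculations for a single coefficient are in the appendices.

**Notational Conventions:** $Z$ is standard normal, with density $\varphi$ and tail $\bar\Phi$. Logarithms are natural.

## 2 Limits on Bounds for the Constraint Violation Probability

### 2.1 Problem Setting

Consider a constraint $\sum_ja_jx_j\le d$ with $a_j=\bar a_j+\hat a_j\eta_j$. The $\eta_j$ are independent and symmetric, with support $[-1,1]$ and bounded densities. Fix any $\mathbf x$ and set $\beta_j=\hat a_j|x_j|$, discarding zero weights. Let
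$$S=\sum_j\beta_j\eta_j,\qquad C=d-\sum_j\bar a_jx_j,\qquad \Lambda(\theta)=\log\mathbf E[e^{\theta S}].$$
The violation probability and the bound of [KBP15] are
$$p=\mathbf P[S>C],\qquad B=\inf_{\theta\ge0}e^{\Lambda(\theta)-\theta C}.$$
We assume $0<C<\sum_j\beta_j$, since otherwise $B\in\{0,1\}$. From now on $\theta$ is the minimizer, so $\Lambda'(\theta)=C$. Define
$$R=2\log(1/B),\qquad V=\theta^2\Lambda''(\theta).$$

Tilt the distribution of the data by $e^{\theta S}$. Under the tilted law, $Y=\theta(S-C)$ has mean $0$ and variance $V$. It is a sum of independent centered terms $Y_j$, where $Y_j$ depends on $\beta_j$ only through $b_j=\theta\beta_j$.

For a coefficient with logarithmic moment generating function $\Lambda_\eta$, put
$$v(b)=b^2\Lambda_\eta''(b),\qquad \rho(b)=2\big(b\Lambda_\eta'(b)-\Lambda_\eta(b)\big).$$
Writing $v_j,\rho_j$ for their values at $b_j$, we have $V=\sum_jv_j$ and $R=\sum_j\rho_j$.

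Let $\psi=|\psi|e^{i\alpha}$ be the characteristic function of $Y$. Since $p=B\,\mathbf E[e^{-Y};Y>0]$, Plancherel's theorem gives
$$p=\frac B\pi J,\qquad J=\int_0^\infty\operatorname{Re}\frac{\psi(y)}{1+iy}\,dy=\int_0^\infty|\psi|\,\frac{\cos\alpha+y\sin\alpha}{1+y^2}\,dy. \tag{1}$$
For a normal variable of variance $V$, the same integral equals
$$G(V)=\int_0^\infty\frac{e^{-Vy^2/2}}{1+y^2}\,dy=\pi e^{V/2}\bar\Phi(\sqrt V).$$
Hence $p\ge\bar\Phi(\sqrt R)$ if and only if $J\ge G(R)$.

We write $G(V)=\omega(V)\sqrt{\pi/(2V)}$, where
$$\omega(V)=\mathbf E\big[(1+Z^2/V)^{-1}\big]=\sqrt V\,\bar\Phi(\sqrt V)/\varphi(\sqrt V)$$
is increasing. Also, $\log G$ is concave in $\log V$. This follows from Prékopa's theorem on marginals of log-concave functions [Pre73], after the substitution $y=e^u$.

### 2.2 Uniform and Triangle Coefficients

**Assumption A** *Each $\eta_j$ is uniform on $[-1,1]$ or has the triangle density $1-|u|$.*

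A triangle variable is the average of two independent uniform ones. In proofs under Assumption A we may therefore take all $\eta_j$ uniform.

Define
$$k=1+\tfrac35y^2,\qquad \kappa(v)=\frac{1-(1-v)^{2/5}}{2v/5}=1+0.3v+0.16v^2+\cdots.$$
The coefficient of $v^n$ is at least $0.3^n$. Thus $\kappa$ is increasing and convex, and $\kappa(v)\ge1/(1-0.3v)$. The next lemma is proved in Appendix A.

**Lemma 1** *Consider a uniform coefficient with tilt $b>0$. Let $\psi_b=|\psi_b|e^{i\alpha_b}$ be the characteristic function of its term in $Y$, with $\alpha_b$ continuous and $\alpha_b(0)=0$. For $y\ge0$:*

*(a) $0<v<1$, $\rho\ge v\kappa(v)$, and $v/b^2$ is nonincreasing in $b$.*

*(b) $\exp\big(-\tfrac12vy^2-\tfrac9{160}y^4\min\{v,v^2k\}\big)\le|\psi_b(y)|\le(1+vy^2)^{-1/2}$.*

*(c) $0\le\alpha_b(y)\le v^2(y^3/3+0.072y^5)$.*

*(d) $\alpha_b(y)\le\tfrac13vy^2\arctan y$ if $y\le\sqrt3$.*

Let $c=\sum_jv_j^2/V\in(0,1)$. The function $v\mapsto v^{-1}\log(1+vy^2)$ is convex and decreasing. Jensen's inequality with weights $v_j/V$ gives
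$$R\ge V\kappa(c),\qquad|\psi(y)|\le(1+\bar cy^2)^{-V/(2\bar c)}\quad\text{for all }\bar c\in[c,1]. \tag{2}$$

**Lemma 2** *Under Assumption A, if $5.4\le R\le(6/\pi)V$, then $J\ge G(R)$.*

**Proof:** Suppose that $0<y_0\le y_1$ satisfy
$$\alpha(y)\le2\arctan y\ \text{ on }[0,y_0],\qquad\alpha(y)\le\tfrac\pi2+\arctan y\ \text{ on }[0,y_1]. \tag{3}$$
We have $\alpha\ge0$ and $\cos\alpha+y\sin\alpha=\sqrt{1+y^2}\cos(\alpha-\arctan y)$. This expression is therefore at least $1$ on $[0,y_0]$, at least $0$ on $[y_0,y_1]$, and at least $-\sqrt{1+y^2}$ afterwards. By Lemma 1(b), $e^{-u}\ge1-u$, and (2),
$$J\ge G(V)(1-\ell_1-\ell_2-\ell_3), \tag{4}$$
where
$$\ell_1=\tfrac9{160}\min\Big\{M(V),\ c\Big(\frac{1.8}{V\omega(V)}+0.4M(V)\Big)\Big\},\qquad\ell_2=2\bar\Phi(y_0\sqrt V),$$
$$\ell_3=\frac{(1+\bar cy_1^2)^{1-V/(2\bar c)}}{Vy_1\sqrt{1+y_1^2}\;G(V)},\qquad M(V)=\frac{\mathbf E[Z^4/(V+Z^2)]}{\omega(V)}=\frac{1-V(1-\omega(V))}{\omega(V)}.$$

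The three terms arise as follows.

- $\ell_1$ is the quartic term of Lemma 1(b), integrated over $[0,\infty)$. For its second form, use $k/(1+y^2)=0.6+0.4/(1+y^2)$. Note that $M$ is decreasing.
- $\ell_2$ bounds the part of $G(V)$ beyond $y_0$, because $1/(1+y^2)$ is decreasing.
- $\ell_3$ bounds the negative part. With $U=(1+\bar cy^2)^{-V/(2\bar c)}$, we have
$$\frac{U}{\sqrt{1+y^2}}=-U'\cdot\frac{1+\bar cy^2}{Vy\sqrt{1+y^2}},$$
and the last factor is decreasing.

It remains to show that $\ell_1+\ell_2+\ell_3\le1-G(R)/G(V)$.

*Case 1: $R/V\le1.2$.* Then $V\ge4.5$. Also $c\le1/2$, by (2) and $\kappa(1/2)>1.2$. Put
$$s=(2c)^{-2/5}\ge1,\qquad y_0=\sqrt{6s/V},\qquad y_1=\sqrt{8s/V},\qquad\bar c=c.$$
With $t=y/\sqrt s\le y$, Lemma 1(c) gives $\alpha(y)\le\tfrac12Vt^2(t/3+0.072t^3)$.

If $y\le y_0$, then $t^2\le4/3$ and $\alpha\le t+0.216t^3\le2\arctan t$. If $y\le y_1$, then $t\le4/3$ and $\alpha\le4t/3+0.288t^3\le\pi/2+\arctan t$. Both comparisons are of a convex function with a concave one, so they are checked at the endpoints. Thus (3) holds.

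Using $\omega(4.5)=0.85499\ldots$, we get $\ell_1\le0.0355c$. Since $e^{u^2/2}\bar\Phi(u)$ is decreasing,
$$\ell_2\le2\bar\Phi(\sqrt6)e^{-3(s-1)}\le0.0144s^{-5/2}=0.0288c.$$

Next let $w=cy_1^2$. Then $w\le8/9$ and $y_1^2\ge2w$. Hence $(1+w)/\sqrt{1+y_1^2}\le17/15$, and
$$(1+w)^{-V/(2c)}=e^{-4s\log(1+w)/w}\le(17/9)^{-4.5s}\le(17/9)^{-4.5}s^{-2}.$$
As $Vy_1G(V)=\sqrt{4\pi s}\,\omega(V)$, it follows that $\ell_3\le0.0214s^{-5/2}=0.0428c$. The three terms total at most $0.1071c$.

On the other hand, $-d\log G/d\log V=V(1-\omega)/(2\omega)$ is increasing and exceeds $0.38$ at $V=4.5$. Therefore
$$G(R)/G(V)\le(V/R)^{0.38}\le(1-0.3c)^{0.38}\le1-0.114c.$$

*Case 2: $R/V>1.2$.* Since $6/\pi<5.4/2.82$, some row of Table 1 satisfies $5.4/V_+\le R/V\le5.4/V_-$. For this row $V\ge V_-$. Also $c\le\bar c$, because either $\bar c=1$ or $\kappa(\bar c)\ge5.4/V_-$.

Take $y_0=\sqrt{6/V}$ and $y_1=\bar y\sqrt{V_-/V}$. Every row has
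$$\bar y\le\sqrt3,\qquad V_-\bar y^2>6,\qquad(V_-\bar y^2/3-1)\arctan\bar y<1.565<\pi/2.$$
So Lemma 1(d) gives (3), and $\ell_2\le0.0144$.

We use $\ell_1\le\frac9{160}M(V_-)$. The term $\ell_3$ is largest at $V=V_-$, for three reasons:

- $Vy_1G(V)$ is a constant times $\omega(V)$.
- $(1+\bar cy_1^2)^{-V/(2\bar c)}$ decreases in $V$, since $Vy_1^2$ is fixed.
- $(1+\bar cy_1^2)/\sqrt{1+y_1^2}$ increases in $y_1$, since $\bar c\ge1/2$.

Finally, concavity of $\log G$ in $\log V$, with $R\ge5.4$, gives $G(R)/G(V)\le G(5.4)/G(V_+)$. In every row the total loss is smaller than the last column. □

**Table 1** Case 2 of Lemma 2. Losses are rounded up and the last column is rounded down. In addition, $\omega(5.4)\approx0.87265$.

| $V_-$ | $V_+$ | $\bar c$ | $\bar y$ | $\omega(V_-)$ | $\ell_1$ | $\ell_3$ | $\ell_1+\ell_2+\ell_3$ | $1-G(5.4)/G(V_+)$ |
|---|---|---|---|---|---|---|---|---|
| 2.82 | 3.4 | 1 | 1.64 | 0.80255 | 0.0311 | 0.1101 | 0.1556 | 0.160 |
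| 3.4 | 3.9 | 0.87 | 1.51 | 0.82475 | 0.0276 | 0.0677 | 0.1097 | 0.117 |
| 3.9 | 4.3 | 0.72 | 1.42 | 0.84002 | 0.0252 | 0.0422 | 0.0818 | 0.084 |
| 4.3 | 4.5 | 0.57 | 1.36 | 0.85034 | 0.0236 | 0.0269 | 0.0649 | 0.068 |

**Theorem 1** *Let Assumption A hold.*

*(a) For any number of coefficients and any weights, if $B\le e^{-2.7}$, then*
$$p\ \ge\ \bar\Phi\Big(\sqrt{2\log(1/B)}\Big). \tag{5}$$

*(b) For each fixed value of $B$, equality is approached by $n$ identically distributed coefficients with equal weights as $n\to\infty$.*

*(c) Inequality (5) can fail when $B$ is close to $1$.*

**Proof:** (a) Regard $p,B,R,V,\theta$ as functions of $C$, and let $\Delta(C)=p-\bar\Phi(\sqrt R)$. Let $g$ be the density of $Y$. The density of $S$ at $C$ is $\theta Bg(0)$, and $dR/dC=2\theta$. Hence
$$\Delta'(C)=-\theta B\Big(g(0)-\frac1{\sqrt{2\pi R}}\Big).$$
The density $g$ is log-concave, being a convolution of log-concave densities. Fradelizi's inequality [Fra99] states that a log-concave density with mean $0$ and variance $V$ satisfies $g(0)\ge1/\sqrt{12V}$. Thus $\Delta'\le0$ wherever $R\ge(6/\pi)V$.

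Start from a value of $C$ with $R\ge5.4$. Let $C'$ be the first point of $[C,\sum_j\beta_j)$ where $R\le(6/\pi)V$. Since $R$ is increasing, Lemma 2 gives $\Delta(C')\ge0$. If there is no such point, take $C'=\sum_j\beta_j$, where $\Delta$ tends to $0$. In both cases $\Delta$ is nonincreasing on $[C,C')$, so $\Delta(C)\ge0$.

(b) Normalize $S$ to have variance $1$. Then $\Lambda(\theta)\to\theta^2/2$ locally uniformly, so the slack corresponding to $B$ tends to $\sqrt R$. The central limit theorem gives $p\to\bar\Phi(\sqrt R)$.

(c) For one triangle coefficient of weight $1$, we have $p=\frac12-C+\frac12C^2$ and $R=6C^2+O(C^4)$. So $\bar\Phi(\sqrt R)=\frac12-\sqrt{3/\pi}\,C+O(C^3)$, which exceeds $p$ for small $C$. □

Every valid upper bound is at least $p$. Theorem 1 therefore limits all improvements of $B$, whatever information they use. Much of the available improvement can be obtained cheaply.

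**Corollary 1** *Under Assumption A, $p\le\frac B\pi\int_0^\infty(1+y^2)^{-(V+1)/2}dy$. In particular, if $B=0.05$ and $V\ge5$, then $0.00718\le p\le0.00938$.*

**Proof:** Use (2) with $\bar c=1$ in (1). At $V=5$ the integral equals $3\pi/16$. The lower bound is (5). □

### 2.3 Other Distributions

Call a symmetric density $f$ on $[-1,1]$ *regular* if it has bounded variation and $f(1^-)>0$. The condition $\rho>v$ below is the one suggested by the saddlepoint approximation of Lugannani and Rice [LR80].

**Theorem 2** *(a) Let $\mathcal F$ be a finite set of regular densities, each with negative fourth cumulant and with $\rho(b)>v(b)$ for all $b>0$. There is $B_0>0$, depending only on $\mathcal F$, such that (5) holds whenever $B\le B_0$ and all coefficients have densities in $\mathcal F$.*

*(b) If a regular density has $\rho(b)<v(b)$ for some $b$, then (5) fails for equal weights and arbitrarily small $B$.*

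**Proof:** (a) Let $Y_b$ be the term of $Y$ with tilt $b$, let $\psi_b$ be its characteristic function, and let $\kappa_4<0$ be the fourth cumulant of $\eta$.

As $b\to0$, the variance $v$ has order $b^2$ and $\rho-v\sim-\kappa_4b^4/4$. Both $\mathbf EY_b^3$ and $\mathbf EY_b^4$ are $O(b^4)$. As $b\to\infty$, the tilted variable $b(1-\eta)$ has density proportional to $f(1-w/b)e^{-w}$. It converges with all moments to a unit exponential, and $\rho\to\infty$. The density of $Y_b/\sqrt v$ has variation bounded uniformly in $b$.

By continuity there is $K\ge1$ such that, with $\zeta=vy^2$,
$$v\le K,\quad\rho-v\ge v^2/K,\quad|\mathbf EY_b^3|\le Kv^2,\quad\mathbf EY_b^4\le Kv^2,\quad|\psi_b(y)|^2\le K^2/\zeta.$$

Let $q=|\psi_b|^2$. Taylor's theorem gives $q\le1-2\zeta/3$ for $\zeta\le1/K$. For $\zeta\ge4K^2$ we have $q\le K^2/\zeta\le1/4$. Between these ranges, iterating $1-q(2y)\le4(1-q(y))$ keeps $q$ uniformly below $1$. Hence $q\le1/(1+a\zeta)$ for a constant $a\in(0,1]$.

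It follows that both $|\psi_{b_j}|$ and $e^{-v_jy^2/2}$ are at most $(1+aKy^2)^{-v_j/(2K)}$. By Taylor's theorem, $\psi_{b_j}$ and $e^{-v_jy^2/2}$ differ by at most $Kv_j^2(y^3+y^4)$. Put $Q=\sum_jv_j^2$ and replace the factors one at a time. For large $V$,
$$|J-G(V)|\le KQ\int_0^\infty(y^3+y^4)(1+aKy^2)^{-(V-K)/(2K)}dy=O(QV^{-2}).$$
Since $R\ge V+Q/K$ and $Q/K\le V$, convexity of $G$ gives $G(V)-G(R)\ge(Q/K)|G'(2V)|$. This has order $QV^{-3/2}$. So $J\ge G(R)$ once $V$ exceeds a constant $V_*$.

Now suppose $V\le V_*$. Since $\mathbf EY^4\le(K+3)V^2$, Hölder's inequality gives
$$\mathbf P[Y>0]\ge\frac{V^2}{4\mathbf EY^4}\ge\delta:=\frac1{4(K+3)}.$$
With $L=\sqrt{2V_*/\delta}$, Chebyshev's inequality gives $J=\pi\mathbf E[e^{-Y};Y>0]\ge\pi\delta e^{-L}/2$. This exceeds $G(R)$ for large $R$.

(b) Take $n$ unit weights and $C=n\Lambda_\eta'(b)$. The Bahadur–Rao theorem [BR60] gives $p\sim B/\sqrt{2\pi nv(b)}$, whereas $\bar\Phi(\sqrt R)\sim B/\sqrt{2\pi n\rho(b)}$. □

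The uniform density satisfies the hypothesis of (a), by Lemma 1. So does the reverse-triangle density $|u|$, as Appendix B shows. For small $B$, (5) therefore holds for any combination of the three distributions tested in [KBP15]. It is sharp by the proof of Theorem 1(b).

### 2.4 Safety Margins

For given weights, let $q_\epsilon$ be the least slack with $p\le\epsilon$, and let $E_\epsilon$ be the least slack with $B\le\epsilon$. Put
$$z_\epsilon=\bar\Phi^{-1}(\epsilon),\qquad r_\epsilon=\sqrt{2\log(1/\epsilon)},\qquad\epsilon'=e^{-z_\epsilon^2/2}.$$

**Theorem 3** *Under Assumption A, for $0<\epsilon\le0.01$,*
$$\frac{z_\epsilon}{r_\epsilon}E_\epsilon\ \le\ E_{\epsilon'}\ \le\ q_\epsilon\ \le\ E_\epsilon .$$
*Neither the constant $z_\epsilon/r_\epsilon$ nor the level $\epsilon'$ can be improved.*

**Proof:** The last inequality is $p\le B$. Since $z_\epsilon^2>5.4$, Theorem 1 shows that slack $E_{\epsilon'}$ has $p\ge\epsilon$. This gives the middle inequality.

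By Lemma 1(a), $\Lambda'$ is concave on $[0,\infty)$. Hence $2\Lambda(\theta)\ge\theta\Lambda'(\theta)$, that is, $R\le\theta C$. As $dR/dC=2\theta$, the ratio $C/\sqrt R$ is nonincreasing in $C$. Comparing its values at $\sqrt R=z_\epsilon$ and $\sqrt R=r_\epsilon$ gives the first inequality.

For $n$ equal weights normalized to variance $1$, we have $q_\epsilon\to z_\epsilon$ and $E_\delta\to r_\delta$ for every $\delta\in(0,1)$. This proves sharpness. □

At $\epsilon=0.01$, no method can cut the margin certified by $B$ by more than $23.4\%$. At $\epsilon=0.001$ the limit is $16.9\%$.

Theorem 3 also concerns the chance constrained problem, which the inverse problem of [KBP15] approximates. The margin $E_\epsilon$ is convex in $\mathbf x$ [NS06]. The constraints $B\le\epsilon'$ thus form a convex *relaxation* of the chance constraints at level $\epsilon$. Its optimal value bounds what any choice of budgets and any valid probability bound can deliver. For $\epsilon=0.01$, we have $\epsilon'\approx0.0668$.

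## 3 An Inventory Control Problem with Quality of Service Constraints

Consider the strategic problem of [KBP15, Section 3], with $N$ periods and no initial stock. Demands are $\bar w_t+\hat w_t\eta_t$, where $\bar w_t>\hat w_t>0$. Orders are fixed in advance.

Let $s_t$ be the cumulative order through period $t$ minus the cumulative mean demand. With ordering cost $c_o>0$ and holding cost $h>0$, the expected value of their objective is
$$c_o\sum_t\bar w_t+H(\mathbf s),\qquad H(\mathbf s)=c_os_N+h\sum_ts_t.$$
Only the safety cost $H$ depends on the plan. Let $\mathbf s^B$ be the plan in which each $s_t$ equals $E_\epsilon$ for the weights $\hat w_1,\dots,\hat w_t$. It applies the bound $B$ period by period.

**Corollary 2** *Let Assumption A hold and let $\epsilon\le0.01$. Every plan fixed in advance whose stockout probability is at most $\epsilon$ in each period satisfies*
$$H(\mathbf s)\ge(z_\epsilon/r_\epsilon)\,H(\mathbf s^B).$$
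*The constant is best possible.*

**Proof:** Such a plan has $s_t\ge q_\epsilon$ for the first $t$ weights, so Theorem 3 applies to each period.

The plans given by $E_\epsilon$ and by $q_\epsilon$ both have nonnegative orders, because adding the weight $\hat w_t$ changes either margin by at most $\hat w_t<\bar w_t$. For identically distributed demands, $q_\epsilon/E_\epsilon\to z_\epsilon/r_\epsilon$ as $t\to\infty$. The ratio of the two safety costs has the same limit as $N\to\infty$. □

Table 6 of [KBP15] reports average last-period stockout frequencies of $0.00712$ for triangle demand and $0.00658$ for uniform demand. Both are close to the limit $\bar\Phi(\sqrt{2\log20})\approx0.0072$. They can lie slightly below it, since they are simulated and the tuning ensures only $B\le0.05$. Their instances thus exhibit essentially the largest gap that the bound can have at this level.

## 4 Conclusion

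For independent uniform and triangle data and $B\le e^{-2.7}$, the Gaussian limit is exactly the case in which the bound of [KBP15] is loosest. This fixes the largest possible gain in violation probability and, for tolerances up to $1\%$, in safety margin and safety cost.

Theorem 1(c) shows that some restriction on $B$ is necessary, but we do not claim that $e^{-2.7}$ is the best threshold. Raising it to $0.26$ would extend Theorem 3 to the tolerance $5\%$, which we have not proved. An explicit threshold for the reverse-triangle distribution also remains to be found.

## Appendix

### A Proof of Lemma 1

Put $m=b\coth b-1$. Then $v=1-b^2/\sinh^2b$ and $\rho=2m-2\log(\sinh b/b)$. With primes denoting $d/db$,
$$b^2=v+2m+m^2,\qquad bm'=m+v,\qquad bv'=2(1-v)m,\qquad b\rho'=2v. \tag{6}$$

So $v$ increases from $0$ to $1$, and $dm/dv=(m+v)/(2(1-v)m)$. The right side is decreasing in $m$. The function $v$ is a subsolution of this equation. The function $v(1-v)^{-2/5}$ is a supersolution, because $(1-v)^{2/5}+(1-v)^{4/5}\le2-6v/5$. All three functions tend to $0$ with $v$, so comparison gives
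$$v\le m\le v(1-v)^{-2/5}. \tag{7}$$
In particular, $(1-v)m\le v$ and $v\le b^2/3$.

**(a)** By (6) and (7), $d\rho/dv\ge(1-v)^{-3/5}$, and integrating gives $\rho\ge v\kappa(v)$. Also $bv'\le2v$, so $v/b^2$ is nonincreasing.

**Preliminary inequalities.** Let $\sigma(X)=(\sin\sqrt X)^2/X$. We need
$$1-\frac{5X}{15+2X}\le\sigma(X)\le\frac1{1+X/3}\qquad(X>0), \tag{8}$$
$$\sigma(X)(1+X/2)\ge1-X/9-2X^2/405\qquad(0<X<9). \tag{9}$$

The left side of (8) is trivial for $X\ge5$. For $X<5$ it follows from the Taylor bound $1-\sigma\le X/3-2X^2/45+X^3/315$. The right side follows from $\sigma\le1/X$ when $X\ge3/2$. Otherwise it follows from $\sigma\le e^{-X/3}$, a consequence of the sine product.

For (9), use Redheffer's inequality $\sin u/u\ge(\pi^2-u^2)/(\pi^2+u^2)$ [Red69]. It gives $\sigma\ge(9.8-X)^2/(9.8+X)^2$. Moreover,
$$(9.8-X)^2(1+\tfrac X2)-(9.8+X)^2\big(1-\tfrac X9-\tfrac{2X^2}{405}\big)\ge X(19.4-7.2X+0.7X^2)>0.$$

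Let $\gamma=2b^2/15$. Then
$$\frac v{1-v}\ge\frac{b^2}3(1+\gamma),\qquad\frac\gamma{1+\gamma}\ge\frac{2v}5. \tag{10}$$
The first inequality comes from the series for $\sinh^2b$. The second is trivial for $b^2\ge5$. For $b^2<5$, the product formulas give $\sin b\sinh b\le b^2$. Hence $v\le1-\sigma(b^2)$, and (8) applies.

**The characteristic function.** We have
$$\psi_b(y)=e^{-imy}\frac{\sinh(b+iby)}{(1+iy)\sinh b}.$$
Put $X=b^2y^2$, $\sigma=\sigma(X)$, $\zeta=vy^2$ and $w=(1-v)y^2\sigma$. Then $q=|\psi_b|^2=(1+w)/(1+y^2)$. Differentiating $\log\psi_b$ in $y$ gives
$$\alpha_b'=\frac{y^2}{1+y^2}-\frac{(1+m)w}{1+w},\qquad\text{that is,}\qquad(1+y^2)\alpha_b'=(1+m)(q^{-1}-1)-my^2. \tag{11}$$

**(b)** The upper bound is equivalent to $\sigma(1+\zeta)\le1$. This follows from (8) and $\zeta\le X/3$.

For the lower bound, (8) and (10) give $(1-v)(1-\sigma)\le\zeta/(1+\gamma+\gamma y^2)$. Hence
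$$1-q=\frac{\zeta+(1-v)y^2(1-\sigma)}{1+y^2}\le\frac{\zeta(1+\gamma)}{1+\gamma+\gamma y^2}\le\frac\zeta{1+2\zeta/5}.$$
Therefore
$$q^{-1}\le1+y^2\ \text{ always},\qquad q^{-1}\le\frac{1+2\zeta/5}{1-3\zeta/5}\ \text{ if }vk\le1. \tag{12}$$
The two bounds agree at $\zeta=\zeta_0=y^2/k$, that is, when $vk=1$.

Define
$$\Psi(\zeta)=\frac12\log\frac{1+2\zeta/5}{1-3\zeta/5}-\frac\zeta2.$$
The function $\Psi'(\zeta)/\zeta=(5+6\zeta)/(2(5+2\zeta)(5-3\zeta))$ is increasing on $(0,5/3)$, and so is $\Psi(\zeta)/\zeta^2$. Thus (12) yields
$$-\log|\psi_b|-\zeta/2\le\min\{1,vk\}^2\,\Psi(\zeta_0).$$
The second derivative of $(1+3u/5)\log(1+u)-u$ is at most $9/40$. Consequently
$$\Psi(\zeta_0)=\frac{k\log(1+y^2)-y^2}{2k}\le\frac{9y^4}{160k}.$$
Finally, $\min\{1,vk\}^2/k\le\min\{v,v^2k\}$.

**(c)** By (b), $q^{-1}-1\ge\zeta$. So (11) gives $(1+y^2)\alpha_b'\ge y^2(v-(1-v)m)\ge0$.

We claim that $(1+y^2)\alpha_b'\le v^2k^2y^2$. If $vk\ge1$, this is immediate from the first form of (11). If $vk<1$, then $1-3\zeta/5\ge1/k$. Since $q^{-1}-1\le y^2$ and $m\ge v$, we may replace $m$ by $v$ in the second form of (11). Then (12) gives
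$$(1+y^2)\alpha_b'\le\frac{(1+v)\zeta}{1-3\zeta/5}-\zeta=\frac{\zeta vk}{1-3\zeta/5}\le v^2k^2y^2.$$
Now use $k^2\le(1+y^2)(1+0.36y^2)$ and integrate.

**(d)** We first show that, for $y^2\le3$,
$$(1+y^2)\alpha_b'\le vy^2(1+y^2/3). \tag{13}$$
Put $\xi=\zeta/(3(1-v))$. By (11), inequality (13) is equivalent to
$$\sigma\big[1+m+y^2(m+v+\zeta/3)\big]\ge1-\xi.$$
We may assume $\xi<1$. By (10) and $b^2\ge X/3$, we have $\xi\ge X/9+2X^2/405$. In particular $X<9$.

Since $v(1+m)\ge m$, the first identity in (6) gives $(m+v)(m+3/2)\ge b^2$. The bracket is therefore at least $1+m+X/(m+3/2)$. This is at least $1+X/2$ for $0\le X\le9$: the comparison is linear in $X$, is trivial at $X=0$, and is the arithmetic–geometric mean inequality at $X=9$. Now (9) proves (13).

Integrating (13) gives $\alpha_b\le v\big(y^3/9+\tfrac23(y-\arctan y)\big)$. This is at most $\tfrac13vy^2\arctan y$ exactly when
$$\arctan y-\frac{y(6+y^2)}{6+3y^2}\ge0.$$
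The left side vanishes at $0$, is positive at $\sqrt3$, and has derivative of the same sign as $2-y^2$. So the inequality holds on $[0,\sqrt3]$. □

### B The Reverse-Triangle Distribution

The density $|u|$ is regular, and its fourth cumulant is $1/3-3/4<0$. We verify that $\rho>v$.

*Case $b\le7$.* By a theorem of Pólya [Pol18], the cosine transform of a positive increasing function on $(0,1)$ has only real zeros. The characteristic function of $\eta$ is at least $1-y^2/4$, so its positive zeros satisfy $y_l\ge2$. Hadamard's factorization gives $e^{\Lambda_\eta(b)}=\prod_l(1+b^2/y_l^2)$. With $\pi_l=b^2/(b^2+y_l^2)\le49/53$,
$$\rho-v=\sum_l\big(2\pi_l+4\pi_l^2+2\log(1-\pi_l)\big).$$
The function $2u+4u^2+2\log(1-u)$ vanishes at $0$, increases up to $u=3/4$, and then decreases. It exceeds $0.09$ at $49/53$. So every term is positive.

*Case $b\ge7$.* Under the tilt, $W=b(1-\eta)$ has density $|1-w/b|e^{-w}/D$ on $[0,2b]$, where $6/7\le1-1/b\le D\le1$. This density is at most $\frac76e^{-w}$. Hence $\mathbf EW\le7/6$ and $v\le\mathbf E(W-1)^2\le7/6$. It follows that
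$$\rho=2(\log b-\log D-\mathbf EW)\ge2(\log7-7/6)>7/6\ge v.\qquad\square$$
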